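\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Exact asymptotics of diagonal scaling in high dimensions:\\ a Kac--Rice approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the high-dimensional behavior of the diagonal scaling of a Gaussian sample covariance matrix. For the spike model we obtain the existence threshold, the limit distribution of the weights, the limit of the cosine similarity and a central limit theorem around it. The limit differs from the replica prediction of Sei (2018). For an arbitrary covariance matrix, we show that a randomized transform of the whole weight vector is Gaussian up to $O(n^{-1/2})$ in total variation. We also show that strong inconsistency does occur in the spike model, in a sharply delimited range, when the dimension is much larger than the sample size. The proofs rest on an exact finite-sample density.
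\end{abstract}

\section{Main results}\label{sec:main}

Let the rows of $X\in\R^{n\times p}$ be independent $N(0,\Sigma)$ vectors with $\Sigma$ positive definite, and put $S=X^\top X/n$. Write $\R_+=(0,\infty)$ and $\|w\|_\Sigma^2=w^\top\Sigma w$. Scalar functions act on vectors coordinatewise. The diagonal scaling \cite{MO} of $S$ is the solution $\hat w\in\R_+^p$ of
\begin{equation}\label{eq:scaling}
 S\hat w=1/\hat w .
\end{equation}
It gives the weights of the objective general index \cite{Sei16} and of the risk parity portfolio \cite{MRT}. Its target $w_0\in\R_+^p$ solves $\Sigma w_0=1/w_0$. We study $\hat w$, and in particular $\cos(\hat w,w_0)=\hat w^\top w_0/(\|\hat w\|\|w_0\|)$, when $\alpha_p=n/p$ tends to a limit $\alpha$.

We do not assume $n\ge p$. Let $\cE$ be the event that (\ref{eq:scaling}) has a solution. A solution minimizes $w^\top Sw/2-\sum_i\log w_i$. It is therefore unique, and it exists exactly when $\ker X\cap[0,\infty)^p=\{0\}$. Throughout, $Z\sim N(0,1)$ and $g\sim\gamma=N(0,I_p)$. Let $\Pi$ be the projection onto the cone $\Sigma^{1/2}[0,\infty)^p$, and let
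\[
 \delta=\E\|\Pi g\|^2\le p
\]
be its statistical dimension. The approximate kinematic formula \cite[Theorem~7.1]{ALMT}, applied to the uniformly distributed subspace $\ker(X\Sigma^{-1/2})$, gives an absolute constant $c>0$ such that
\begin{equation}\label{eq:kinematic}
 |\Prob(\cE)-1_{\{n>\delta\}}|\le4\exp\Bigl(-\frac{c(n-\delta)^2}{\delta+|n-\delta|}\Bigr).
\end{equation}
Statements about $\hat w$ are always made on $\cE$.

The closest earlier work is \cite{Sei18}. It uses the replica method to predict the limit of the cosine for $\alpha\ge1$ and a nonnegative spike. It leaves open a rigorous proof, the cause of a gap between prediction and simulation, negative spikes, $\alpha<1$, $\alpha=0$, and the distribution of the weights. We address each of these. Sufficient conditions for consistency were later given in \cite{BSY}. A replica analysis of the related long-only minimum variance problem is in \cite{KPC}.

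We begin with the identity matrix.

\begin{theorem}\label{thm:identity}
Let $\Sigma=I$ and $\alpha_p\to\alpha\in(1/2,\infty)$. Then, in probability,
\[
 \cos(\hat w,w_0)\to\E\sqrt{1+\frac{Z^2-2}{4\alpha}} .
\]
The limit is strictly smaller than the value $(1-\frac3{8\alpha})/\sqrt{1-\frac1{2\alpha}}$ in Claim~1 of \cite{Sei18}.
\end{theorem}

Now take the spike model
\begin{equation}\label{eq:spike}
 \Sigma=I+\Omega\,\one\one^\top/p,\qquad \Omega>-1,
\end{equation}
for which $w_0$ is proportional to $\one=(1,\dots,1)^\top$. For $\tau\ge0$ put $\psi_\tau(x)=(x+\sqrt{x^2+4\tau})/2$, and let $a(\tau)$ be the root of
\begin{equation}\label{eq:a}
 a=\Omega\,\E\psi_\tau(Z-a).
\end{equation}
There is exactly one root, since the difference of the two sides has slope at least $\min(1,1+\Omega)$. Define $\alpha_c=\Prob(Z>a(0))$.

\begin{theorem}\label{thm:spike}
Assume (\ref{eq:spike}) with $\Omega>-1$ fixed, and let $\alpha_p\to\alpha\in(0,\infty)$.
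\begin{itemize}
\item[(a)] $\Prob(\cE)\to0$ if $\alpha<\alpha_c$, and $\Prob(\cE)\to1$ if $\alpha>\alpha_c$.
\item[(b)] If $\alpha>\alpha_c$, there is a unique $\tau>0$ with
\begin{equation}\label{eq:tau}
 \bar m(\tau):=\tau+\E\psi_\tau'(Z-a(\tau))=\alpha .
\end{equation}
Put $V=\psi_\tau(Z-a(\tau))$. The empirical distribution of $\hat w_1,\dots,\hat w_p$ converges in probability, in the $2$-Wasserstein distance, to the law of $\sqrt\alpha\,V/\tau$. In particular,
\[
 \cos(\hat w,w_0)\to\rho(\alpha,\Omega):=\frac{\E V}{\sqrt{\E V^2}}\in(0,1).
\]
\item[(c)] If $\alpha>\alpha_c$, then $\sqrt p\,\{\cos(\hat w,w_0)-\rho(\alpha_p,\Omega)\}$ converges in law to $N(0,\sigma^2)$, with $\sigma^2>0$ given by (\ref{eq:variance}).
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
For each $\alpha\ge1$, the formula in Claim~2 of \cite{Sei18} differs from $\rho(\alpha,\Omega)$ for all $\Omega>0$, except possibly at isolated points.
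\end{corollary}

Thus the qualitative conclusions of \cite{Sei18} are correct: $\hat w$ is inconsistent, but it is not strongly inconsistent, meaning that the cosine does not tend to $0$. The two formulas, however, are only approximations.

These results follow from a theorem that assumes no structure on $\Sigma$. For $t>0$, let $v_t(g)\in\R_+^p$ be the unique solution of
\begin{equation}\label{eq:path}
 \Sigma v-\frac tp\,\frac1v=\Sigma^{1/2}g .
\end{equation}
It minimizes $\|\Sigma^{1/2}v-g\|^2/2-(t/p)\sum_i\log v_i$. We will see that $m(t)=\E\|v_t(g)\|_\Sigma^2$ increases from $\delta$ to $\infty$. For $n>\delta$, define $t_*$ by $m(t_*)=n$. Draw $R\sim\chi^2_{n+1}$ independently of $X$, and set
\begin{equation}\label{eq:ghat}
 \hat g=\Sigma^{-1/2}\Bigl(\sqrt R\,\frac{\Sigma\hat w}{\|\hat w\|_\Sigma}-\sqrt{\frac np}\,\frac1{\hat w}\Bigr).
\end{equation}

\begin{theorem}\label{thm:general}
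For each $\varepsilon>0$ there is a constant $C$ such that, for all $n,p,\Sigma$ with $n\ge\delta+\varepsilon p$,
\begin{equation}\label{eq:TV}
 \sup_{B\subset\R^p\ {\rm Borel}}|\Prob(\cE,\ \hat g\in B)-\gamma(B)|\le\frac C{\sqrt n}.
\end{equation}
Along any sequence of such triples with $n\to\infty$,
\begin{gather}
 \Bigl\|\hat w-\frac{\sqrt{np}}{t_*}\,v_{t_*}(\hat g)\Bigr\|_\Sigma=O_P\Bigl(\sqrt{\frac pn}\Bigr),\label{eq:approx}\\
 \cos(\hat w,w_0)=\frac{w_0^\top\E v_{t_*}(g)}{\|w_0\|\,s_*}+O_P\Bigl(\frac1{s_*\sqrt{\lambda_{\min}(\Sigma)}}\Bigr),\label{eq:cos}
\end{gather}
where $s_*^2=\E\|v_{t_*}(g)\|^2\ge n/\lambda_{\max}(\Sigma)$.
\end{theorem}

The hypothesis holds for every $\Sigma$ if $n\ge(1+\varepsilon)p$. By (\ref{eq:kinematic}), the threshold $\delta$ in it cannot be lowered. The error in (\ref{eq:approx}) is bounded in probability, whereas $\|w_0\|_\Sigma=\sqrt p$. The error in (\ref{eq:cos}) vanishes whenever the condition number of $\Sigma$ is $o(n)$, and Theorem~\ref{thm:spike}(c) shows that its order is attained.

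Approximating a convex estimator by a Gaussian denoising problem, tuned by a fixed point equation, is an established idea. It is usually justified by the Gaussian min-max theorem \cite{TAH,CMW,Han}, and the first-order limit in Theorem~\ref{thm:spike}(b) is of the kind that method gives. The vector $\hat g$ is an analogue of the debiased estimator, whose low-dimensional projections are known to be asymptotically normal in regression \cite{BZ}. A central limit theorem for smooth, strongly convex penalties is given in \cite{Louart}. The Kac--Rice formula has been applied to empirical risks on the exponential scale \cite{MBB,AMS}. Here we evaluate it exactly, which is what allows a total variation bound for all $p$ coordinates at once.

Finally, we turn to $\alpha=0$ and let the spike grow.

\begin{theorem}\label{thm:hdlss}
Assume (\ref{eq:spike}) with $\Omega=\Omega_p>0$. Let $n\to\infty$ and $p/n\to\infty$, fix $\varepsilon\in(0,1)$, and define positive numbers by
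\[
 \kappa^2=\frac{n\Omega}p,\qquad b^2=2\log\frac pn,\qquad b_*^2=\min\Bigl(4\log\frac pn,\ 2\log p\Bigr).
\]
\begin{itemize}
\item[(a)] If $\kappa^2\le(1-\varepsilon)b^2$, then $\Prob(\cE)\to0$. If $\kappa^2\ge(1+\varepsilon)b^2$, then $\Prob(\cE)\to1$.
\item[(b)] If $(1+\varepsilon)b^2\le\kappa^2\le(1-\varepsilon)b_*^2$, then $\cos(\hat w,w_0)\to0$ in probability.
\item[(c)] If $\kappa^2\ge(1+\varepsilon)b_*^2$, then $\cos(\hat w,w_0)\to1$ in probability.
\end{itemize}
\end{theorem}

For example, if $p=n^2$ and $\Omega=\theta n\log n$, there is no solution for $\theta<2$, strong inconsistency for $2<\theta<4$, and consistency of the direction for $\theta>4$.

Section~\ref{sec:proof} derives the theorems from five lemmas, which are proved in Appendix~\ref{app:lemmas}. Section~\ref{sec:compare} compares our limits with the replica values, and Section~\ref{sec:discussion} lists what remains open. Corollary~\ref{cor} is proved in Appendix~\ref{app:cor}.

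\section{Proof based on the Kac--Rice formula}\label{sec:proof}

\subsection{The exact distribution}

Put $y=\Sigma^{1/2}v_t(g)$, $R_t=\|y\|^2$ and $J=\partial y/\partial g$. A dot denotes $\partial/\partial t$. With $D_v=\diag(v_t(g))$, take a spectral decomposition
\[
 M=\frac ptD_v\Sigma D_v=\sum_{j=1}^p\lambda_je_je_j^\top,
 \qquad q_j=\frac{\lambda_j}{1+\lambda_j},\qquad c_j=\frac{(e_j^\top\one)^2}p .
\]
Then $0<q_j<1$ and $\sum_jc_j=1$.

\begin{lemma}\label{lem:path}
The vector $y$ is smooth in $(t,g)$. The matrix $J$ is symmetric with eigenvalues $q_j$, so $y$ is $1$-Lipschitz in $g$. Moreover,
\begin{gather*}
 R_t=t+g^\top y,\qquad \dot R_t=2\sum_jc_jq_j,\qquad
 \|\dot y\|\le\frac1{2\sqrt t},\qquad\|\dot J\|_F\le\frac{\sqrt p}{4t},\\
 m(t)=t+\E\tr J,\qquad m(0+)=\delta,\qquad\frac{2t}{3t+p}\le m'(t)\le2 .
\end{gather*}
\end{lemma}

Let $T=\sqrt{npR}/\|\hat w\|_\Sigma$. Comparing (\ref{eq:path}) with (\ref{eq:ghat}) gives the identities
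\begin{equation}\label{eq:rep}
 \hat w=\frac{\sqrt{np}}T\,v_T(\hat g),\qquad R_T(\hat g)=R .
\end{equation}
It therefore suffices to find the law of $(T,\hat g)$. Given $(t,g)$, let $N\sim{\rm Poisson}(t)$ and $\xi_j\sim{\rm Bernoulli}(q_j)$ be independent. Put $K=\sum_j\xi_j$ and
\[
 \pi_j=\Prob(N+K-\xi_j=n-1\mid g),\qquad F(t,g)=\Prob(N+K\ge n\mid g).
\]
Note that $\E(N+K)=m(t)$ and that $F(t,g)\to1=:F(\infty,g)$ as $t\to\infty$.

\begin{lemma}\label{lem:exact}
For all $n,p\ge1$ and all $\Sigma$,
\[
 \Prob(\cE,\ T\in{\rm d}t,\ \hat g\in{\rm d}g)=\ell(t,g)\,{\rm d}t\,\gamma({\rm d}g),
 \qquad \ell=2\sum_jc_jq_j\pi_j .
\]
\end{lemma}

As a check, let $\Sigma=I$. We may take $c_j=1/p$, and the $q_j$ are independent with mean $1/2$. Integrating over $g$ and then $t$ gives $\Prob(\cE)=\Prob({\rm Bin}(p-1,1/2)\le n-1)$, which is Wendel's formula \cite{Wendel}. For $p=1$, the density of $\hat g$ with respect to $\gamma$ at $z$ is $1+\E[z/\sqrt{z^2+4G}]$, where $G\sim{\rm Gamma}(n)$. Hence the uniform rate in (\ref{eq:TV}) cannot be improved.

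The key estimate is that $\ell$ is close to $\dot F$ in $L^1$. It yields the next lemma.

\begin{lemma}\label{lem:TV}
Let $n\ge\delta+\varepsilon p$ and $t_0=(n-\delta)/4$. There are $c,C>0$, depending only on $\varepsilon$, with the following properties. First, $t_0\ge c(n+p)$ and $2t_0\le t_*\le n$. Second, $m'(t)\ge c$ and $\Var(N+K)\le Ct$ for $t\ge t_0$. Third, for every Borel set $B$ and every $t\in[t_0,\infty]$,
\begin{equation}\label{eq:joint}
 \bigl|\Prob(\cE,\ \hat g\in B,\ T\le t)-\E[1_B(g)F(t,g)]\bigr|\le C/\sqrt n .
\end{equation}
\end{lemma}

When $n\ll p$ we use a weaker statement that needs a weaker hypothesis.

\begin{lemma}\label{lem:contig}
Suppose that $n\to\infty$ and $\limsup\delta/n<1$. Then $\Prob(\cE,\ cn\le T\le2n)\to1$ for some $c>0$. Moreover, $\gamma(B_n)\to0$ implies $\Prob(\cE,\ \hat g\in B_n)\to0$.
\end{lemma}

\subsection{Derivation of Theorem~\ref{thm:general}}

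The bound (\ref{eq:TV}) is (\ref{eq:joint}) with $t=\infty$. Next take $B=\R^p$ and $t=t_*\pm x\sqrt n$. Then $\pm(m(t)-n)\ge cx\sqrt n$, so Chebyshev's inequality for $N+K$ gives $T-t_*=O_P(\sqrt n)$. The bound on $\dot y$ now yields
\begin{equation}\label{eq:close}
 \|v_T(\hat g)-v_{t_*}(\hat g)\|_\Sigma\le|\sqrt T-\sqrt{t_*}|=O_P(1).
\end{equation}
By (\ref{eq:rep}), the left side of (\ref{eq:approx}) is at most $\sqrt{np}\,\{\sqrt R\,|T^{-1}-t_*^{-1}|+O_P(1/t_*)\}$, which is $O_P(\sqrt{p/n})$.

Write $\lambda=\lambda_{\min}(\Sigma)$. The functions $w_0^\top v_{t_*}(g)/\|w_0\|$ and $\|v_{t_*}(g)\|$ are $\lambda^{-1/2}$-Lipschitz. By the Gaussian Poincar\'e inequality their variances are at most $1/\lambda$. Together with (\ref{eq:TV}) and (\ref{eq:close}), this gives
\[
 \frac{w_0^\top v_T(\hat g)}{\|w_0\|}=\frac{w_0^\top\E v_{t_*}(g)}{\|w_0\|}+O_P(\lambda^{-1/2}),
 \qquad\|v_T(\hat g)\|=s_*+O_P(\lambda^{-1/2}).
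\]
The ratio of the left sides is the cosine. Since it is bounded by $1$, (\ref{eq:cos}) follows. \qed

\subsection{Derivation of Theorem~\ref{thm:identity} and Theorem~\ref{thm:spike}}

Write $\av x=p^{-1}\sum_ix_i$. Under (\ref{eq:spike}) we have $\Sigma^{1/2}=I+\beta\one\one^\top/p$ with $\beta=\sqrt{1+\Omega}-1$. Since $\psi_\tau(x)$ is the positive root of $v-\tau/v=x$, Eq.~(\ref{eq:path}) becomes
\begin{equation}\label{eq:coord}
 v_i=\psi_{t/p}(g_i-\hat a),\qquad\hat a=\Omega\av v-\beta\av g .
\end{equation}
For a given $\tau>0$, regard $V=\psi_\tau(Z-a(\tau))$ and $V'=\psi'_\tau(Z-a(\tau))$ as functions of $Z$. For a function $h$ of $Z$, define
\[
 \tilde h=h-\E[Zh]\,\frac{\Omega V-\beta Z}{1+\Omega\E V'},\qquad
 \mathbb G(h)=\frac1{\sqrt p}\sum_{i=1}^p\{\tilde h(g_i)-\E\tilde h\}.
\]
The correction in $\tilde h$ accounts for the fluctuation of $\hat a$. Put
\[
 h_1=\frac{\E V}{\sqrt{\E V^2}}\Bigl(\frac V{\E V}-\frac{V^2}{2\E V^2}\Bigr).
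\]

\begin{lemma}\label{lem:spike}
Fix $\Omega>-1$.
\begin{itemize}
\item[(i)] The function $\bar m$ is smooth, has a positive derivative and maps $\R_+$ onto $(\alpha_c,\infty)$. Also $\delta/p\to\alpha_c$.
\item[(ii)] Let $\tau_p\to\tau>0$, $\tau'=\tau_p+x/\sqrt p$ and $t=p\tau'$. Uniformly over bounded sets of $x$, we have $\hat a=a(\tau)+o_P(1)$, $p^{-1}\tr J^2=\E V'^2+o_P(1)$, and
\begin{align*}
 (t+\tr J)/p&=\bar m(\tau')+p^{-1/2}\{\mathbb G(V')+o_P(1)\},\\
 \cos(v_t(g),\one)&=\rho(\bar m(\tau'),\Omega)+p^{-1/2}\{\mathbb G(h_1)+o_P(1)\}.
\end{align*}
\end{itemize}
\end{lemma}

Part (i) and (\ref{eq:kinematic}) prove Theorem~\ref{thm:spike}(a). For $\alpha>\alpha_c$, part (i) also shows that (\ref{eq:tau}) has a unique root and that Lemma~\ref{lem:TV} applies for large $p$.

Define $\tau_p$ by $\bar m(\tau_p)=\alpha_p$. Given $g$, the variable $N+K$ has mean $t+\tr J$ and variance $t+\tr J-\tr J^2\ge t$. The Berry--Esseen theorem and part (ii) give, for each $x$,
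\[
 F(p\tau_p+x\sqrt p,\ g)=\Phi\Bigl(\frac{\bar m'(\tau)x+\mathbb G(V')}s\Bigr)+o_P(1),
 \qquad s^2=\alpha-\E V'^2,
\]
where $\Phi$ is the distribution function of $Z$. Let $\hat x=(T-p\tau_p)/\sqrt p$, and now evaluate $\mathbb G$ at $\hat g$. By (\ref{eq:joint}) and the central limit theorem,
\[
 \bigl(\bar m'(\tau)\hat x,\ \mathbb G(V'),\ \mathbb G(h_1)\bigr)\to(s\zeta-G_0,\ G_0,\ G_1)
\]
in law. Here $(G_0,G_1)$ is centered normal with the covariance of $(\widetilde{V'},\tilde h_1)$, and $\zeta\sim N(0,1)$ is independent of it.

In particular $\hat x$ is tight. By (\ref{eq:TV}) and the uniformity in part (ii), we may use that part at $(x,g)=(\hat x,\hat g)$. Hence $(T/p,\hat a)\to(\tau,a(\tau))$. By (\ref{eq:TV}) again, the empirical distribution of $\hat g$ tends to $N(0,1)$ in the $2$-Wasserstein distance. Since
\[
 \hat w_i=\frac{\sqrt{\alpha_p}}{T/p}\,\psi_{T/p}(\hat g_i-\hat a),
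\]
Theorem~\ref{thm:spike}(b) follows.

With $\rho_\alpha=\partial\rho/\partial\alpha$, the last expansion in part (ii) shows that the statistic in Theorem~\ref{thm:spike}(c) tends in law to $\rho_\alpha(s\zeta-G_0)+G_1$. Its variance is
\begin{equation}\label{eq:variance}
 \sigma^2=\rho_\alpha^2\,(\alpha-\E V'^2)+\Var\tilde h,\qquad h=h_1-\rho_\alpha V' .
\end{equation}
This is positive because $|\tilde h|$ grows quadratically as $Z\to+\infty$.

If $\Omega=0$, then $a(\tau)=0$ and $\alpha_c=\E V'=1/2$. Thus $\tau=\alpha-1/2$, $\E V^2=\alpha$ and $\E V=\frac12\E\sqrt{Z^2+4\alpha-2}$, which gives the limit in Theorem~\ref{thm:identity}. By Jensen's inequality,
\[
 \rho(\alpha,0)^2\Bigl(1-\frac1{2\alpha}\Bigr)\le\Bigl(1-\frac1{4\alpha}\Bigr)\Bigl(1-\frac1{2\alpha}\Bigr)<\Bigl(1-\frac3{8\alpha}\Bigr)^2 .
\]
This proves both theorems. \qed

\subsection{Derivation of Theorem~\ref{thm:hdlss}}

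Here we write $\alpha$ for $n/p=e^{-b^2/2}$. The abbreviation w.h.p.\ means with probability tending to one. We use two facts:
\begin{equation}\label{eq:facts}
 \E(Z-b)_+^2=o(\alpha),\qquad k:=\#\{i:g_i>(1-\eta)b\}\ge n\ \text{ w.h.p.}
\end{equation}
for each fixed $\eta\in(0,1)$. The first follows from $\E(Z-b)_+^2\le e^{-b^2/2}/b^3$. The second holds because $k$ is binomial with mean $p\alpha^{(1-\eta)^2+o(1)}\gg n$.

\emph{Part (a).} The norm $\|\Pi g\|$ is the maximum of $g^\top v+\beta\av g\one^\top v$ over $v\ge0$ with $\|v\|_\Sigma\le1$. Such $v$ satisfy $\|v\|\le1$ and $\one^\top v\le\sqrt{p/\Omega}=\sqrt n/\kappa$. As $0\le\beta\le\sqrt\Omega$, the second term is at most $\sqrt p\,|\av g|$ in absolute value, and $\sqrt p\av g\sim N(0,1)$. The first term is at most $b\sqrt n/\kappa+\|(g-b)_+\|$. Therefore $\sqrt{\delta/n}\le b/\kappa+o(1)$.

Conversely, let $v$ be the normalized indicator vector of the set in (\ref{eq:facts}). Then w.h.p.
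\[
 g^\top v\ge\frac{(1-\eta)bk}{\sqrt{k+\Omega k^2/p}}\ge\frac{(1-\eta)b\sqrt n}{\sqrt{1+\kappa^2}} .
\]
So $\liminf\delta/n>1$ in the first case of (a), and $\limsup\delta/n<1$ in the second. Now apply (\ref{eq:kinematic}).

In (b) and (c), Lemma~\ref{lem:contig} applies. Anything that holds w.h.p.\ for $g$ thus holds w.h.p.\ for $\hat g$, and $\tau:=T/p\in[c\alpha,2\alpha]$ w.h.p. For $v=v_T(\hat g)$, Eqs.~(\ref{eq:rep}) and (\ref{eq:coord}) give
\begin{equation}\label{eq:balance}
 \av{v^2}+\Omega\av v^2=(1+o_P(1))\alpha,\qquad\hat a=\Omega\av v+o_P(\kappa).
\end{equation}
Hence $\av v\le(1+o_P(1))\alpha/\kappa$ and $\hat a\le(1+o_P(1))\kappa$. We also use $x_+\le\psi_\tau(x)\le x_++\sqrt\tau$.

\emph{Part (b).} Let $b_1=(1-\varepsilon/2)^{1/2}b_*$. Then $\hat a+1\le b_1$ w.h.p., so $v_i\ge1$ whenever $\hat g_i>b_1$. For large $n$ we have $\Prob(Z>b_1)\ge\max(\alpha^2,p^{-1+\varepsilon/4})$. By Chebyshev's inequality there are w.h.p.\ at least $p\alpha^2/2$ such indices. Consequently
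\[
 \cos^2(\hat w,w_0)=\av v^2/\av{v^2}\le(2+o_P(1))/\kappa^2\to0 .
\]

\emph{Part (c).} By (\ref{eq:facts}), $\av v\ge\alpha((1-\eta)b-\hat a)_+$ w.h.p. Since $\eta$ is arbitrary and $b\le\kappa$, the upper bound on $\av v$ gives $(b-\hat a)_+=o_P(\kappa)$. Multiply $v_i\le\sqrt\tau+(b-\hat a)_++(\hat g_i-b)_+$ by $v_i$ and average:
\[
 \av{v^2}\le o_P(\kappa)\av v+\av{v^2}^{1/2}\av{(\hat g-b)_+^2}^{1/2}=o_P(\alpha).
\]
Now (\ref{eq:balance}) gives $\hat a=(1+o_P(1))\kappa$.

Put $z_i=\kappa v_i/\tau$. It suffices to show that $\av{(z-1)^2}\to0$. Fix $\theta\in(0,1)$ with $\theta^2(1+\varepsilon)>1$. We have $\psi_\tau(-x)=2\tau/(x+\sqrt{x^2+4\tau})$. Hence, w.h.p., $z_i\le2/(1-\theta)$ for all $i$ with $\hat g_i\le\theta\kappa$. Moreover $z_i\to1$ uniformly over the indices with $|\hat g_i|\le\sqrt\kappa$, which form a fraction $1-o_P(1)$ of all indices. So the indices with $\hat g_i\le\theta\kappa$ contribute $o_P(1)$.

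For the other indices, we split the sequence according to the value of $b_*$. If $b_*^2=2\log p$, there are w.h.p.\ no such indices. If $b_*^2=4\log(p/n)$, their contribution is w.h.p.\ at most
\[
 C\kappa^2\alpha^{-2}\av{(1+\hat g-\theta\kappa)^21_{\{\hat g>\theta\kappa\}}}.
\]
With $g$ in place of $\hat g$, this has mean $O(\kappa^2e^{(b_*^2-\theta^2\kappa^2)/2})=o(1)$. \qed

\section{Numerical comparison}\label{sec:compare}

We evaluate the formulas at $\alpha=1$; no simulation is involved. For $\Omega=0$ the limit of the cosine is $0.849$, against the replica value $0.884$. For $\Omega=1$ the two values are about $0.86$ and $0.92$. This is consistent with the gaps at small $\alpha$ reported in \cite{Sei18}.

Replica symmetry breaking was suggested there as a possible cause. Our formulas point instead to Lemmas~2 and~3 of that paper, where a single-coordinate integral is replaced by its Laplace approximation although its exponent has no factor $p$. Indeed, the value in Claim~1 is exactly what Theorem~\ref{thm:identity} gives if the square root is linearized in $Z^2$ at zero.

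\section{Discussion}\label{sec:discussion}

We have described $\hat w$ for every Gaussian population, provided that $n$ exceeds the existence threshold by a fixed fraction of $p$. Lemma~\ref{lem:exact} remains valid when $n-\delta=o(p)$ and at the boundaries in Theorem~\ref{thm:hdlss}, but we have not analyzed these critical cases. The proofs use the Wishart distribution in an essential way, so they do not cover the $t$-distributed data simulated in \cite{Sei18}.

\appendix
\section*{Appendix}

\section{Proof of lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Put $L=\sqrt{p/t}\,D_v\Sigma^{1/2}$ and $\Gamma=(I+M)^{-1}L$. Then $M=LL^\top$, and the singular values of $\Gamma$ are $\sqrt{\lambda_j}/(1+\lambda_j)\le1/2$. The derivative in $v$ of the left side of (\ref{eq:path}) is
\[
 H=\Sigma+\frac tpD_v^{-2},\qquad\text{with}\quad H^{-1}=\frac ptD_v(I+M)^{-1}D_v .
\]
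The implicit function theorem gives smoothness and
\[
 J=\Sigma^{1/2}H^{-1}\Sigma^{1/2}=L^\top(I+M)^{-1}L,\qquad
 \dot v=\frac1tD_v(I+M)^{-1}\one,\qquad\dot y=\frac{\Gamma^\top\one}{\sqrt{pt}} .
\]
This proves the statements on $J$ and $\dot y$. Next, $\dot H=p^{-1}D_v^{-2}\diag(d)$, where $d=\one-2(I+M)^{-1}\one$ has norm at most $\sqrt p$. Thus $\dot J=-t^{-1}\Gamma^\top\diag(d)\Gamma$, which gives the bound on $\dot J$.

Multiplying (\ref{eq:path}) by $v^\top$ gives $R_t=t+g^\top y$, and Stein's identity gives $m(t)=t+\E\tr J$. Since $y=\sqrt{t/p}\,L^\top\one$,
\[
 \dot R_t=2y^\top\dot y=\frac2p\one^\top M(I+M)^{-1}\one=2\sum_jc_jq_j\le2 .
\]
Also $y-g=\sqrt{t/p}\,L^{-1}\one$ and $\|y-g\|^2=\|g\|^2+2t-R_t$. Therefore
\[
 \sum_j\frac{c_j}{q_j}=1+\frac{\one^\top M^{-1}\one}p=1+\frac{\|y-g\|^2}t\le3+\frac{\|g\|^2}t .
\]
Jensen's inequality gives first $\dot R_t\ge2t/(3t+\|g\|^2)$ and then $m'(t)\ge2t/(3t+p)$.

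Finally, the bound on $\dot y$ shows that $y$ has a limit $y_0$ as $t\to0$, with $\|y-y_0\|\le\sqrt t$. The limit satisfies $\Sigma^{-1/2}y_0\ge0$, $\Sigma^{1/2}(y_0-g)\ge0$ and $y_0^\top(y_0-g)=0$. These conditions characterize $\Pi g$, so $m(0+)=\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
Let $A=X^\top X$ and $\hat u=\hat w/\sqrt n$, so that $A\hat u=1/\hat u$. For $u\in\R_+^p$ write $U=\diag(u)$ and $r=\|u\|_\Sigma$.

\emph{Step 1: conditioning.} Fix $u$. We have $X=(Xu)u^\top\Sigma/r^2+X'$, where $X'$ is independent of $Xu$ and has independent $N(0,\Sigma')$ rows, with $\Sigma'=\Sigma-\Sigma uu^\top\Sigma/r^2$. The component of $\Sigma^{-1/2}Au$ along $\Sigma^{1/2}u/r$ is $\|Xu\|^2/r\sim r\chi_n^2$. Given $Xu$, the orthogonal component is $N(0,\|Xu\|^2I_{p-1})$. So at a point $x$ with $u^\top x>0$, the density of $Au$ is
\[
 f_u(x)=\frac{(u^\top x)^{n/2-1}\,r^{-(n-1)}}{|\Sigma|^{1/2}\,2^{n/2}\Gamma(\frac n2)\,(2\pi u^\top x)^{(p-1)/2}}
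 \exp\Bigl(-\frac{x^\top\Sigma^{-1}x}{2u^\top x}\Bigr).
\]
Split $\R^n$ into the span of $Xu$ and its orthogonal complement. This shows that, given $Au=x$, we have $A=xx^\top/(u^\top x)+A'$, where $A'$ is Wishart with $n-1$ degrees of freedom and scale $\Sigma'$.

\emph{Step 2: the Kac--Rice formula.} We claim that, on $\cE$, the vector $\hat u$ has density
\[
 f(u)=f_u(1/u)\,\E[\det(A+U^{-2})\mid Au=1/u].
\]
The map $G_A(u)=Au-1/u$ is strictly monotone and has the positive definite Jacobian $A+U^{-2}$. It is thus a diffeomorphism of $\R_+^p$ onto an open set. Let $\phi$ be continuous with compact support in $\R_+^p$. Then $\phi\circ G_A^{-1}$, extended by zero, is continuous and bounded by $\sup|\phi|$. For an approximate identity $k_\eta$ with support shrinking to $0$, dominated convergence and a change of variables give
\[
 \E[\phi(\hat u)1_\cE]=\lim_{\eta\to0}\int\phi(u)\,\E[k_\eta(Au-1/u)\det(A+U^{-2})]\,{\rm d}u .
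\]
By Step~1, $f_u(x)\E[\det(A+U^{-2})\mid Au=x]$ is jointly continuous on $\{u^\top x>0\}$. The limit is therefore $\int\phi f$, as claimed.

\emph{Step 3: the determinant.} Given $Au=1/u$, we have $UAU=\one\one^\top/p+UA'U$ and $UA'U\one=0$. Hence $\det(A+U^{-2})=2|U|^{-2}\det(I+UA'U)$. Each principal minor of order $k$ of $UA'U$ has mean $(n-1)(n-2)\cdots(n-k)$ times the corresponding minor of $U\Sigma'U$. Writing $[z^k]$ for the coefficient of $z^k$, we obtain, for every $t>0$,
\[
 \E\det(I+UA'U)=\frac{(n-1)!}{t^{n-1}}\,[z^{n-1}]\,e^{tz}\det(I+ztU\Sigma'U).
\]
Set $g=\Sigma^{-1/2}(t\Sigma u-1/u)/\sqrt p$. Then $v_t(g)=tu/\sqrt p$ and $M=tU\Sigma U$. It follows that $\one^\top M\one=tr^2$ and $tU\Sigma'U=M-M\one\one^\top M/(tr^2)$. By the matrix determinant lemma,
\begin{align*}
 \det(I+ztU\Sigma'U)&=\det(I+zM)\,\frac{\one^\top M(I+zM)^{-1}\one}{tr^2}\\
 &=\frac p{tr^2}\det(I+M)\sum_jc_jq_j\prod_{l\ne j}(1-q_l+zq_l).
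\end{align*}
The generating function of $N+K-\xi_j$ is $e^{t(z-1)}\prod_{l\ne j}(1-q_l+zq_l)$. Therefore
\begin{equation}\label{eq:f}
 f(u)=f_u(1/u)\,\frac{(n-1)!\,e^t}{t^{n-1}}\,\frac p{tr^2}\,|U|^{-2}\det(I+M)\,\ell(t,g).
\end{equation}

\emph{Step 4: change of variables.} Given $\hat u=u$, the variable $T=\sqrt{pR}/r$ has density
\[
 \frac{2tr^2}p\cdot\frac{(t^2r^2/p)^{(n-1)/2}\,e^{-t^2r^2/(2p)}}{2^{(n+1)/2}\,\Gamma(\frac{n+1}2)} .
\]
Multiply this by (\ref{eq:f}), and use $u^\top(1/u)=p$ together with
\[
 \Gamma(\tfrac n2)\Gamma(\tfrac{n+1}2)=2^{1-n}\sqrt\pi\,(n-1)!,\qquad
 p\|g\|^2=t^2r^2-2tp+(1/u)^\top\Sigma^{-1}(1/u).
\]
The joint density of $(T,\hat u)$ becomes
\[
 \ell(t,g)\cdot(2\pi)^{-p/2}e^{-\|g\|^2/2}\cdot p^{-p/2}|\Sigma|^{-1/2}|U|^{-2}\det(I+M).
\]
For fixed $t$, the map $u\mapsto g$ is a diffeomorphism of $\R_+^p$ onto $\R^p$, and the last factor is its Jacobian determinant. At $t=T$ it sends $\hat u$ to $\hat g$. This proves the lemma.
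\end{proof}

The next two proofs use a bound on the Poisson probabilities $\varphi_t(k)=\Prob(N=k)$:
\begin{equation}\label{eq:poisson}
 \varphi_t(k)\le Ct^{-1/2}e^{-|k-t|/\sqrt t},\qquad t\ge1,\ k\in\mathbb Z .
\end{equation}
To see it, note that Stirling's formula gives $\max_k\varphi_t(k)\le Ct^{-1/2}$. Then use $\varphi_t(k)=\varphi_{te^\theta}(k)\exp\{t(e^\theta-1-\theta)-\theta(k-t)\}$ with $\theta=\pm t^{-1/2}$.

We also use Meyer's inequality \cite[Section~1.5]{Nualart}. For a smooth Lipschitz map $h:\R^p\to\R^p$ and $k\in\{2,4\}$, it states that
\begin{equation}\label{eq:meyer}
 \E|g^\top h(g)-{\rm div}\,h(g)|^k\le C\,\bigl(\E\|h(g)\|^k+\E\|\partial h/\partial g\|_F^k\bigr),
\end{equation}
where $C$ is an absolute constant.

\begin{proof}[Proof of Lemma~\ref{lem:TV}]
\emph{Step 1: moments.} We have $4t_0\ge\max(\varepsilon p,n-p)$, so $t_0\ge c(n+p)$. Lemma~\ref{lem:path} gives $t\le m(t)\le\delta+2t$. Hence $2t_0\le t_*\le n$ and $m(t_0)\le n-2t_0$. From now on let $t\ge t_0$, so that $m'(t)\ge c$ and $p+m(t)\le Ct$. Write
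\[
 K+t-m(t)=(K-\tr J)+(\tr J-g^\top y)+(R_t-m(t)).
\]
Each term has $L^4$ norm at most $C\sqrt t$. The first is, given $g$, a sum of $p$ independent, bounded, centered variables. The second is covered by (\ref{eq:meyer}). For the third, use Gaussian concentration of the $1$-Lipschitz function $\sqrt{R_t}$. Thus
\begin{equation}\label{eq:fourth}
 \E|K+t-m(t)|^4\le Ct^2 ,
\end{equation}
and $\Var(N+K)\le Ct$. In proving (\ref{eq:joint}) we may assume $t_0\ge1$, since otherwise $n$ is bounded.

\emph{Step 2: comparing $\ell$ with $\dot F$.} We have
\[
 1-F=\sum_{k<n}[z^k]\,e^{t(z-1)}\det(I+(z-1)J).
\]
Let $r_j$ be the diagonal entries of $\dot J$ in an orthonormal eigenbasis of $J$, and let $\pi_0=\Prob(N+K=n-1\mid g)$. Jacobi's formula and the identity $\sum_{k<n}[z^k](z-1)Q(z)=-[z^{n-1}]Q(z)$ give $\dot F=\pi_0+\sum_{j=1}^pr_j\pi_j$. Since $2\sum_jc_jq_j=\dot R_t=1+g^\top\dot y$, it follows that
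\begin{equation}\label{eq:key}
 \ell-\dot F=\pi_0\,(g^\top\dot y-\tr\dot J)+\sum_{j=1}^p(2c_jq_j-r_j)(\pi_j-\pi_0).
\end{equation}
Here $\tr\dot J={\rm div}\,\dot y$. So (\ref{eq:meyer}) and Lemma~\ref{lem:path} give
\[
 \E(g^\top\dot y-\tr\dot J)^2\le C/t,\qquad
 \sum_j|2c_jq_j-r_j|\le2+\sqrt p\,\|\dot J\|_F\le C .
\]

\emph{Step 3: integration.} Put $\omega=\E[(1+|n-K-t|/\sqrt t)^{-2}\mid g]$. We have $\pi_0=\E[\varphi_t(n-1-K)\mid g]$ and $\pi_j=\E[\varphi_t(n-1-K+\xi_j)\mid g]$. By (\ref{eq:poisson}) and $\varphi_t(k)-\varphi_t(k-1)=(1-k/t)\varphi_t(k)$,
\[
 \pi_0\le Ct^{-1/2}\omega,\qquad|\pi_j-\pi_0|\le Ct^{-1}\omega .
\]
The inequality $1+|x|\le(1+|x+x'|)(1+|x'|)$ and (\ref{eq:fourth}) give
\[
 \E\omega^2\le C\bigl(1+|n-m(t)|/\sqrt t\bigr)^{-4}\le C\bigl(1+|t-t_*|/\sqrt t\bigr)^{-4}.
\]
Applying the Cauchy--Schwarz inequality to (\ref{eq:key}), we get
\[
 \int_{t_0}^\infty\E|\ell-\dot F|\,{\rm d}t\le\int_{t_0}^\infty\frac{C\,{\rm d}t}{(\sqrt t+|t-t_*|)^2}\le\frac C{\sqrt n}.
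\]
Since $m(t_0)\le n-2t_0$, Chebyshev's inequality gives $\E F(t_0,g)\le C/n$. By Lemma~\ref{lem:exact}, this proves (\ref{eq:joint}) with $t_0<T\le t$ in place of $T\le t$. The case $B=\R^p$, $t=\infty$ shows that $\Prob(\cE,\ T>t_0)\ge1-C/\sqrt n$. The restriction $T>t_0$ can therefore be dropped.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contig}]
By (\ref{eq:kinematic}), $\Prob(\cE)\to1$. For large $n$, $t_0=(n-\delta)/4$ is at least $cn$, and $m(t_0)\le n-2t_0$. Recall that $R_t$ increases in $t$, that $R_T(\hat g)=R$ and that $\ell\le2$. Lemma~\ref{lem:exact} and Gaussian concentration of $\sqrt{R_{t_0}}$ give
\[
 \Prob(\cE,\ T\le t_0)\le\Prob(R<n-t_0)+2t_0\,\gamma(R_{t_0}\ge n-t_0)\le o(1)+2t_0e^{-t_0^2/(8n)}\to0 .
\]
For $t\ge t_0$, (\ref{eq:poisson}) gives $\ell\le Cn^{-1/2}\dot R_t$. Substituting $R_t$ for $t$ in the integral over $t$, we obtain
\[
 \Prob(\cE,\ T>t_0,\ |R-n|\le x\sqrt n,\ \hat g\in B_n)\le2Cx\,\gamma(B_n).
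\]
Since $(R-n)/\sqrt n$ is tight, the second assertion follows. Finally, $m(2n)\ge2n$, so $\gamma(R_{2n}\le3n/2)\to0$ by concentration. Hence $R_{2n}(\hat g)>3n/2>R$ w.h.p., which means $T<2n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spike}]
Two observations are used in both parts. First, $a\mapsto a-\Omega\av{\psi_\tau(g-a)}$ has slope at least $\min(1,1+\Omega)$. So (\ref{eq:a}) and (\ref{eq:coord}) give, at $t=p\tau$,
\begin{equation}\label{eq:slope}
 |\hat a-a(\tau)|\le C\bigl|\av{\psi_\tau(g-a(\tau))}-\E\psi_\tau(Z-a(\tau))\bigr|+C|\av g| .
\end{equation}
Second, $M$ is a rank-one perturbation of $\diag(v_i^2/\tau)$, and $\psi'_\tau=\psi_\tau^2/(\psi_\tau^2+\tau)$. By eigenvalue interlacing,
\begin{equation}\label{eq:interlace}
 \bigl|\tr J^k-p\av{\psi'_\tau(g-\hat a)^k}\bigr|\le1,\qquad k=1,2 .
\end{equation}

(i) For fixed $\tau>0$, these two bounds and bounded convergence give $m(p\tau)/p\to\bar m(\tau)$. The function $\bar m$ is smooth by the implicit function theorem. Passing to the limit in the integrated bound on $m'$ gives $\bar m'(\tau)\ge2\tau/(3\tau+1)$. Clearly $\bar m(\tau)\ge\tau$. Since $0\le\psi_\tau-\psi_0\le\sqrt\tau$, we have $a(\tau)\to a(0)$ as $\tau\to0$, and hence $\bar m(0+)=\alpha_c$. As $|\delta-m(p\tau)|\le2p\tau$ for every $\tau$, we conclude that $\delta/p\to\alpha_c$.

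(ii) For $f\in\{\psi,\psi^2,\psi',\psi'^2\}$, put $\Delta_f(\theta,a)=\av{f_\theta(g-a)}-\E f_\theta(Z-a)$. The first and second derivatives of $f_\theta(z-a)$ in $(\theta,a)$ are $O(1+|z|)$, locally uniformly in $(\theta,a)\in\R_+\times\R$. Thus the gradient of $\Delta_f$ at $(\tau_p,a(\tau_p))$ is $O_P(p^{-1/2})$, and its Hessian is uniformly $O_P(1)$ nearby. By Taylor's theorem and then Chebyshev's inequality,
\[
 \Delta_f(\theta,a)=\Delta_f(\tau_p,a(\tau_p))+O_P(1/p)=\Delta_f(\tau,a(\tau))+o_P(p^{-1/2}),
\]
uniformly within distance $O(p^{-1/2})$ of $(\tau_p,a(\tau_p))$.

Now (\ref{eq:slope}) at $\tau'$ gives $\hat a-a(\tau')=O_P(p^{-1/2})$, uniformly in bounded $x$. Since $\partial_a\E f_\theta(Z-a)=-\E[Zf_\theta(Z-a)]$,
\begin{multline*}
 \av{f_{\tau'}(g-\hat a)}=\E f_{\tau'}(Z-a(\tau'))+\Delta_f(\tau,a(\tau))\\
 -\E[Zf_\tau(Z-a(\tau))]\,(\hat a-a(\tau'))+o_P(p^{-1/2}).
\end{multline*}
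Inserting the case $f=\psi$ in (\ref{eq:coord}) yields
\[
 (1+\Omega\E V')(\hat a-a(\tau'))=\Omega\Delta_\psi(\tau,a(\tau))-\beta\av g+o_P(p^{-1/2}).
\]
Therefore
\[
 \av{f_{\tau'}(g-\hat a)}=\E f_{\tau'}(Z-a(\tau'))+p^{-1/2}\bigl\{\mathbb G\bigl(f_\tau(Z-a(\tau))\bigr)+o_P(1)\bigr\}.
\]
The claims follow from (\ref{eq:interlace}) and from the delta method for $\av v/\av{v^2}^{1/2}$.
\end{proof}

\section{Proof of Corollary~\ref{cor}}\label{app:cor}

Fix $\alpha\ge1$. The value in Claim~2 of \cite{Sei18} is $\mu/\sqrt\nu$, where $\mu>0$ minimizes
\[
 \frac\mu2+\frac{\Omega+1}{2\Omega(\Omega\mu+1)}+\frac12\log\frac{\Omega\mu+2}{(\Omega\mu+1)(\Omega\mu+2-1/\alpha)}
\]
and $\nu=-\Omega\mu^2+(\Omega\mu+1)(\Omega\mu+2)/(\Omega\mu+2-1/\alpha)$. The objective has a positive second derivative. Hence $\mu$ and $\nu$ are real analytic in $\Omega>0$.

The functions $\E f_\tau(Z-a)$, for $f\in\{\psi,\psi^2,\psi'\}$, extend holomorphically to ${\rm Re}\,\tau>0$ and $a\in\mathbb C$, as one sees by moving $a$ into the Gaussian density. The system (\ref{eq:tau}), (\ref{eq:a}) in $(\tau,a)$ has Jacobian determinant $\bar m'(\tau)(1+\Omega\E V')>0$. Since $\alpha\ge1>\alpha_c$, the function $\rho(\alpha,\Omega)$ is real analytic on all of $\Omega>-1$.

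By \cite[Appendix~B]{Sei18}, $\mu\to(1-\frac3{8\alpha})/(1-\frac1{2\alpha})$ and $\nu\to1/(1-\frac1{2\alpha})$ as $\Omega\to0$. By Theorem~\ref{thm:identity}, the analytic function $\mu^2-\rho^2\nu$ therefore has a positive limit as $\Omega\to0$. It is not identically zero, so its zeros in $(0,\infty)$ are isolated. \qed

\end{document}
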